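# Lower bounds for structure-preserving tangential interpolation of port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A port-Hamiltonian system keeps its structure when it is projected, in the energy inner product, onto a tangential rational Krylov space. We show that this method can fail for all interpolation data and all Hamiltonians at once. For $0<h\le 1/10$ we give a ladder network of order $N+1$ that agrees with $1/(s+1)$ to relative accuracy $h$ at every frequency. Every such projection of order $r\le N/2$ nevertheless has relative $\mathcal H_2$ error at least $1-24\,r\log(eN/r)/(hN)$. For large $N$, the resulting bound on the order is sharp up to a factor $\log(1/h)$. Fixed points of IRKA-PH, and models obtained by $\mathcal H_2$-optimal reduction of the spectral factor, obey a bound without the logarithm. Systems that require an order proportional to their dimension occur arbitrarily close, in $\mathcal H_2$, to every asymptotically stable port-Hamiltonian system without feedthrough, with any number of ports.

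## 1 Introduction

A port-Hamiltonian model records how a physical network stores, exchanges and dissipates energy. A reduced model of the same form is passive and can take the place of the original in a larger network.

Gugercin, Polyuga, Beattie and van der Schaft [8] obtained such models for multi-input/multi-output (MIMO) systems by projecting onto a tangential rational Krylov space in the energy inner product. Their algorithm IRKA-PH selects the interpolation points and directions. They note that it need not find the $\mathcal H_2$-optimal port-Hamiltonian model; see also [9].

The construction has two free choices: the interpolation data and the Hamiltonian. The latter may be any positive definite solution of the Kalman–Yakubovich–Popov (KYP) inequality. Breiten, Morandin and Schulze [2] used this freedom to improve error bounds for balancing. In the work closest to ours, Breiten and Unger [3] proved that the minimal KYP solution gives the spectral factor with the smallest Hankel singular values, and showed numerically that it improves IRKA-PH. They also proposed reducing the spectral factor itself, which in their experiments comes close to unstructured $\mathcal H_2$-optimal reduction.

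Krylov projections are known to have difficulty with damped waves. Egger *et al.* [5] modify the projection spaces to retain uniform exponential decay. Druskin and Zimmerling [4] interpret Lanczos truncation as a reflecting boundary and add an absorbing one. We are not aware of an earlier lower bound that holds for all interpolation data and all Hamiltonians.

We prove such a bound for a capacitor connected to a matched LC line. A passive model of order one is accurate for this network. For a fixed section length, however, the construction of [8] needs a fixed positive fraction of the states, and the spectral factor method of [3] does too. Since the full model is exact, this linear growth is the worst possible. The main step is to show that an interpolation space of dimension $r$ retains at most a fraction $8(r/N)\log(eN/r)$ of the total damping of a line with $N$ sections.

Section 2 fixes the class of reduced models, and Section 3 introduces the networks. The lower bounds, including the MIMO case, are proved in Section 4. Section 5 treats IRKA-PH and spectral factors, and Section 6 gives a nearly matching upper bound.

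## 2 Structure-preserving interpolation

Let $G(s)=C(sI-A)^{-1}B$ be a real system of order $n$ with $m$ inputs and $m$ outputs. An *energy matrix* is a solution of

$$
X=X^T>0,\qquad A^TX+XA\le 0,\qquad XB=C^T. \tag{1}
$$

These are exactly the matrices for which the system has the port-Hamiltonian form $A=(J-R)X$, $C=B^TX$, with $J=-J^T$ and $R=R^T\ge0$. The Hamiltonian is $\frac12x^TXx$.

Given $X$ and $V\in\mathbb R^{n\times r}$ of rank $r$, the reduced model of [8] is $G_r(s)=C_r(sI-A_r)^{-1}B_r$, where

$$
A_r=(V^TXV)^{-1}V^TXAV,\qquad B_r=(V^TXV)^{-1}V^TXB,\qquad C_r=CV. \tag{2}
$$

It is port-Hamiltonian and depends on $V$ only through its range. In [8], $V$ is a real basis for the span of the vectors $(s_jI-A)^{-1}Bb_j$, with points $s_j$ and directions $b_j$ closed under conjugation. Such a basis satisfies a Sylvester equation [7],

$$
AV+BF=VS\quad\text{for some real matrices }F,S. \tag{3}
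$$

We call a subspace *interpolatory* if it has a basis satisfying (3), or is a limit of such subspaces of the same dimension. An *interpolatory port-Hamiltonian model* is a model (2) built from any energy matrix and any interpolatory subspace. This allows points anywhere in $\mathbb C$, arbitrary directions, higher-order interpolation, and Markov parameter matching as a limit. It includes every iterate of IRKA-PH. The class is unchanged by state-space transformations.

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $\mathcal H_2$ and $\mathcal H_\infty$ norms. An integral without limits means $\frac1{2\pi}\int_{\mathbb R}\,d\omega$ along $s=i\omega$, and $L^p$ norms on the axis use this measure. "Stable" means asymptotically stable.

## 3 Port-Hamiltonian ladder networks

### 3.1 Uniqueness of the Hamiltonian

Let $n=md$ and $B,L\in\mathbb R^{n\times m}$. We call $(A,B,L)$ a *ladder of depth $d$* if

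$$
A+A^T=-2LL^T,\qquad L^TA^jB=0\ \ (0\le j\le d-2),\qquad \det(L^TA^{d-1}B)\ne0. \tag{4}
$$

Its transfer function and its spectral factor are

$$
G(s)=B^T(sI-A)^{-1}B,\qquad W(s)=L^T(sI-A)^{-1}B.
$$

The last two conditions in (4) say that $s^dW(s)$ has an invertible limit at infinity. The first gives

$$
G(i\omega)+G(i\omega)^*=2W(i\omega)^*W(i\omega). \tag{5}
$$

The next fact belongs to the classical theory of storage functions [11]. We include a direct proof.

**Lemma 1.** *A ladder is stable and minimal, and its only energy matrix is $X=I$.*

**Proof:** The block matrix $[L^TA^{j+k}B]_{j,k=0}^{d-1}$ is antitriangular with invertible antidiagonal blocks. Hence $[B,AB,\dots,A^{d-1}B]$ is invertible and $(A,L^T)$ is observable. The first equation in (4) now gives stability. It also gives $(A^T)^jB=(-A)^jB$ for $j<d$, so $(A,B^T)$ is observable.

Let $X$ satisfy (1) and put $\Delta=X-I$. Then $\Delta B=0$ and
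$$
D:=2LL^T-A^T\Delta-\Delta A\ge0 .
$$
If $\Delta x=0$ and $L^Tx=0$, then $x^TDx=0$, and therefore $0=Dx=-\Delta Ax$. By induction, $\Delta A^jB=0$ for all $j<d$. Thus $\Delta=0$. $\square$

### 3.2 Replacing resistors by matched lines

Imitating a resistor by a lossless system is an old idea; see [10] and its references. We need a version that is uniform in the length of the line.

Take a ladder $(A_c,B_c,L_c)$ of depth $d$, called the *core*. Let $G_c$ and $W_c$ be its transfer function and spectral factor, and put $J_c=A_c+L_cL_c^T$. For $h>0$ and $N\ge2$, add states $z_0,\dots,z_{N-1}\in\mathbb R^m$:

$$
\begin{aligned}
\dot x_c&=J_cx_c-L_cz_{N-1}+B_cu,\qquad y=B_c^Tx_c,\\
h\dot z_k&=z_{k+1}-z_{k-1}\quad(0\le k<N),\qquad z_{-1}:=z_0,\quad z_N:=L_c^Tx_c .
\end{aligned} \tag{6}
$$

In the coordinates $x=(x_c,\sqrt h\,z_{N-1},\dots,\sqrt h\,z_0)$ we have $\frac d{dt}\frac12|x|^2=u^Ty-|z_0|^2$. Thus $C=B^T$ and $A+A^T=-2LL^T$, where $L^Tx=z_0$.

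Define polynomials by $\varphi_{-1}=\varphi_0=1$ and $\varphi_{k+1}(s)=s\varphi_k(s)+\varphi_{k-1}(s)$, and put $\eta(s)=\varphi_{N-1}(hs)/\varphi_N(hs)$. In the Laplace domain $z_k=\varphi_k(hs)z_0$, so

$$
\begin{aligned}
G(s)&=B_c^T\big(sI-A_c+(\eta(s)-1)L_cL_c^T\big)^{-1}B_c,\\
W(s)&=\varphi_N(hs)^{-1}\big(I+(\eta(s)-1)L_c^T(sI-A_c)^{-1}L_c\big)^{-1}W_c(s).
\end{aligned} \tag{7}
$$

The second formula shows that (6) is a ladder of depth $d+N$.

**Lemma 2.** *For all $N$ and all real $\omega$, $|\eta(i\omega)-1|\le h|\omega|$.*

**Proof:** Put $\theta=h\omega$, $a_k=\varphi_k(i\theta)$ and $\pi_k=a_k\bar a_{k-1}$. The recursion gives
$$
\pi_{k+1}=i\theta|a_k|^2+\bar\pi_k,\qquad |a_{k+1}|^2=\theta^2|a_k|^2+|a_{k-1}|^2-2\theta\operatorname{Im}\pi_k .
$$
Hence $\operatorname{Re}\pi_k$ and $|a_k|^2+|a_{k-1}|^2-\theta\operatorname{Im}\pi_k$ do not depend on $k$. Their values are $1$ and $2$. It follows that $a_k\neq0$ and
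$$
|a_k-a_{k-1}|^2=\theta\operatorname{Im}\pi_k\le|\theta|\,|a_k|\,|a_k-a_{k-1}| .
$$
Take $k=N$. $\square$

**Example 1.** Choose the core $A_c=-1$, $B_c=L_c=1$, so that $G_c(s)=1/(s+1)$, and let $0<h\le1/10$. Then (6) is a current-driven unit capacitor, followed by $N$ alternating inductors and capacitors of value $h$ and a unit resistor. It is a single-port version of the ladder network of [8], with only the terminal resistor present. Its order is $n=N+1$, and

$$
G=\frac1{s+\eta},\qquad W=\frac1p,\qquad p(s)=s\varphi_N(hs)+\varphi_{N-1}(hs).
$$

Since $G-G_c=(1-\eta)GG_c$, Lemma 2 gives

$$
|G(i\omega)-G_c(i\omega)|\le h\,|G(i\omega)|\qquad\text{for all }\omega\text{ and }N. \tag{8}
$$

The first-order port-Hamiltonian model $G_c$ therefore has relative error at most $h$ in both norms. Moreover,

$$
|G(i\omega)|\le\frac{1}{(1-h)|1+i\omega|},\qquad \|G\|_2^2\ge\frac1{2(1+h)^2}. \tag{9}
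$$

## 4 Lower bounds for interpolatory model reduction

By Lemma 1, every model (2) of the system (6) can be written with $V^TV=I$, $A_r=V^TAV$ and $B_r=C_r^T=V^TB$. For $1\le r\le N/2$ we set

$$
\delta=\frac{8r}{hN}\log\frac{eN}{r}. \tag{10}
$$

### 4.1 The damping retained by an interpolatory subspace

The full system has $-\operatorname{tr}A=m/h$. We show that a small interpolatory subspace retains little of this damping.

**Theorem 3.** *Every interpolatory port-Hamiltonian model of (6) of order $r\le N/2$ satisfies $-\operatorname{tr}A_r\le m\delta$.*

**Proof:** By continuity we may assume (3). Define $Z_k\in\mathbb R^{m\times r}$ by requiring that the state $V\alpha$ have $z_k=Z_k\alpha$. The input does not enter the line, so (3) gives
$$
Z_{k+1}=hZ_kS+Z_{k-1}\quad(0\le k<N),\qquad Z_{-1}=Z_0 .
$$
Extend $Z_k$ to all integers $k$ by this recursion. Fix a row index and let $\zeta_k$ be that row of $Z_k$. Since $-\operatorname{tr}A_r=\|Z_0\|_F^2$, it suffices to prove $|\zeta_0|^2\le\delta$.

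Consider the space of two-sided sequences
$$
\mathcal U=\{k\mapsto\zeta_k\alpha+\zeta_{k-1}\alpha' :\ \alpha,\alpha'\in\mathbb R^r\}.
$$
It has dimension at most $2r$, and the recursion makes it invariant under shifts in both directions. The differences $\nu_k=\zeta_k-\zeta_{k-1}$ obey the same recursion with $\nu_0=0$. Consequently

$$
\nu_{-k}=(-1)^{k+1}\nu_k . \tag{11}
$$

For $0\le j\le N$, define positive definite quadratic forms on $\mathbb R^{N+1}$ by
$$
q_j(c)=\tfrac14\sum_{k=1}^{j}(c_k-c_{k-1})^2+\tfrac12c_j^2+\sum_{k=j+1}^Nc_k^2 .
$$
Consecutive forms differ by one square:
$$
q_j(c)-q_{j+1}(c)=\tfrac14(c_j+c_{j+1})^2 .
$$
Let $\mathcal U'\subset\mathbb R^{N+1}$ be the restriction of $\mathcal U$ to $0\le k\le N$. If $\mathcal U'=0$, then $\zeta_0=0$ and we are done. Otherwise let $D_j$ be the determinant of $q_j$ in an orthonormal basis of $\mathcal U'$. The rank-one update formula gives
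$$
\frac{D_{j+1}}{D_j}=1-\kappa_j,\qquad \kappa_j=\max_{0\ne c\in\mathcal U'}\frac{(c_j+c_{j+1})^2}{4q_j(c)} .
$$

We have $D_0\le1$. The form $q_N$ dominates $\frac14\big[\sum_{k=1}^N(c_k-c_{k-1})^2+c_N^2\big]$. The eigenvalues of this second-difference form are at most $1$ and equal
$$
\sin^2\frac{(2\ell-1)\pi}{4N+6}\ \ge\ \Big(\frac{2\ell-1}{2N+3}\Big)^2,\qquad \ell=1,\dots,N+1 .
$$
By interlacing, $D_N$ is at least the product of the first $2r$ of them. Concavity of the logarithm gives $\sum_{\ell=1}^{2r}\log(2\ell-1)\ge\int_0^{2r}\log(2t)\,dt=4r\log(4r/e)$. Therefore
$$
\sum_{j=0}^{N-1}\kappa_j\le\log\frac{D_0}{D_N}\le4r\log\frac{e(2N+3)}{4r}\le4r\log\frac{eN}r .
$$
So some $j<N$ has $\kappa_j\le h\delta/2$.

Now take $c_k=\zeta_k\alpha$ and shift it to $\tilde c_k=c_{k-j-1}$. Then $\tilde c\in\mathcal U$ and $\tilde c_j=\tilde c_{j+1}=c_0$. By (11),
$$
q_j(\tilde c)=\tfrac14\sum_{k=1}^j(c_k-c_{k-1})^2+\tfrac12c_0^2+\sum_{k=0}^{N-j-1}c_k^2\le2\sum_{k=0}^{N-1}c_k^2 .
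$$
Hence, for every $\alpha$,
$$
(\zeta_0\alpha)^2\le\kappa_jq_j(\tilde c)\le\delta\, h\sum_{k=0}^{N-1}c_k^2\le\delta|V\alpha|^2=\delta|\alpha|^2 .\qquad\square
$$

**Remark 4.** Averaging over shifts is the idea behind the interior Nikolskii inequality for exponential sums of Borwein and Erdélyi [1]. At an endpoint, the squared constant in such inequalities is quadratic in the number of exponents, even when these are confined to a half-plane [6]. Here the terminal condition supplies the reflection (11). Together with the forms $q_j$, it gives a nearly linear bound for arbitrary complex points.

### 4.2 From damping to approximation error

**Lemma 5.** *Let $G\ne0$ be stable and strictly proper, and put $\mu=\sup_\omega\|G(i\omega)\|_F$. Let $G_r$ be a port-Hamiltonian system with $\rho=-\operatorname{tr}A_r$. Then*
$$
\frac{\|G-G_r\|_2}{\|G\|_2}\ge1-\frac{\rho\mu^2}{\|G\|_2^2}.
$$
*In the scalar case, also $\|1/(s+1)-G_r\|_\infty\ge1-3\rho^{1/3}$.*

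**Proof:** If $G_r$ has an imaginary pole, both errors are infinite. Otherwise let
$$
\beta(s)=\prod_j\frac{s+\bar\lambda_j}{s-\lambda_j}
$$
be the Blaschke product over the eigenvalues of $A_r$ in the open left half-plane. The function $G_r/\beta$ is strictly proper and has only right half-plane poles, so $G_r$ is orthogonal to $\beta\mathcal H_2$. The function $1-\beta$ is stable and equals $2\rho/s+O(s^{-2})$ at infinity. Hence
$$
\tfrac12\|1-\beta\|_2^2=\int(1-\operatorname{Re}\beta)=\rho .
$$
The first claim follows from
$$
\|G-G_r\|_2\|G\|_2\ge\operatorname{Re}\langle G-G_r,\beta G\rangle=\int\|G\|_F^2\operatorname{Re}\beta\ge\|G\|_2^2-\rho\mu^2 .
$$

For the second claim, $\rho=0$ forces $G_r=0$, so assume $a=\rho^{1/3}>0$. Put $f=a/(s+a)$ and
$$
\psi=f+\overline{\beta f}=2\operatorname{Re}f+\overline{(\beta-1)f}.
$$
Then $\int G_r\psi=0$. We also have
$$
\int2\operatorname{Re}f=a,\qquad \int\frac{2\operatorname{Re}f}{s+1}=\frac a{1+a},\qquad \int|(\beta-1)f|\le\sqrt{2\rho}\sqrt{a/2}=a^2 .
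$$
Testing the error against $\psi$ gives
$$
(a+a^2)\,\|1/(s+1)-G_r\|_\infty\ge \frac a{1+a}-a^2\ge(a+a^2)(1-3a).\qquad\square
$$

**Theorem 6.** *Let $G$ be the network of Example 1. Every interpolatory port-Hamiltonian model $G_r$ of order $r\le N/2$ satisfies*
$$
\frac{\|G-G_r\|_2}{\|G\|_2}\ge1-\frac{24\,r}{hN}\log\frac{eN}r,\qquad
\frac{\|G-G_r\|_\infty}{\|G\|_\infty}\ge1-2h-3\delta^{1/3}.
$$

**Proof:** Theorem 3 gives $\rho\le\delta$. By (9), $\mu^2/\|G\|_2^2\le2(11/9)^2<3$, so Lemma 5 gives the first bound. By (8) and (9), the relative $\mathcal H_\infty$ error is at least $(1-h)\|G_c-G_r\|_\infty-h$. Lemma 5 then gives the second. $\square$

For instance, take $h=10^{-2}$ and $N=10^7$. One state gives a relative error of at most $1\%$. Every interpolatory port-Hamiltonian model with up to $100$ states has relative $\mathcal H_2$ error above $69\%$.

**Remark 7.** The failure comes from combining Krylov spaces with the energy projection. The accurate passive model $1/(s+1)$ interpolates $G$ at $s=0$. The energy projection onto the single vector $(\sqrt{1-h},0,\dots,0,\sqrt h)^T$ gives the accurate model $(1-h)/(s+1)$. In particular, Theorem 6 does not extend to arbitrary subspaces. It makes no claim about balancing spaces or about the modified spaces of [5].

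**Remark 8.** For fixed $h$ and $N$, the bounds persist with arbitrarily small loss for the strictly dissipative matrix $A-\gamma I$, if $\gamma>0$ is small enough. Indeed, the interpolatory subspaces are unchanged. Let $X_k$ be energy matrices for $\gamma_k\to0$, and let $(Z,t)$ be a limit point of $(X_k,1)/(1+\|X_k\|)$. The argument of Lemma 1, applied to $Z-tI$, gives $Z=tI$. Thus $t=1/2$ and $X_k\to I$, and the trace bound carries over by compactness. We obtain no estimate for $\gamma$, so we do not exclude that a larger artificial dissipation, added before solving (1), may help.

### 4.3 Systems with several ports

The same obstruction occurs near every stable port-Hamiltonian transfer function.

**Theorem 9.** *Let $G_0\ne0$ be a stable port-Hamiltonian system with $m$ ports and no feedthrough, and let $0<\varepsilon<1$. There is $c>0$ such that, for every sufficiently large multiple $n$ of $m$, some stable minimal port-Hamiltonian system $G$ of order $n$ has the following properties:*

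1. *$\|G-G_0\|_2\le\varepsilon\|G_0\|_2$.*
2. *Every interpolatory port-Hamiltonian model of $G$ of order $r\le cn$ satisfies $\|G-G_r\|_2\ge(1-\varepsilon)\|G\|_2$.*

**Proof:** We first approximate $G_0$ by a ladder. The function $\Phi(\omega)=\frac12(G_0(i\omega)+G_0(i\omega)^*)$ is continuous, positive semidefinite and square integrable, and $\Phi(-\omega)=\overline{\Phi(\omega)}$.

Choose $M$ large and then $\gamma>0$ small. Approximate $(\Phi+\gamma I)^{-1/2}$ uniformly on $[-M,M]$ by a Hermitian-valued polynomial $T$ with $T(-\omega)=\overline{T(\omega)}$. We can arrange that $T>0$ on $[-M,M]$ and that $T^{-2}\mathbf 1_{[-M,M]}$ is as close to $\Phi$ in $L^2$ as we wish. For $d>\deg T$ put
$$
\Pi_d(\omega)=T(\omega)^2+(\omega/M)^{2d}I .
$$
This polynomial is positive definite on $\mathbb R$. By dominated convergence, $\Pi_d^{-1}\to T^{-2}\mathbf 1_{[-M,M]}$ in $L^2$ as $d\to\infty$.

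We now use polynomial spectral factorization [12]: a real matrix polynomial in $s$ of degree $2d$ that is Hermitian positive definite on the imaginary axis equals $P(s)P(-s)^T$, where $P$ is real of degree $d$ and $\det P$ has zeros only in the open left half-plane. As a polynomial in $s=i\omega$, $\Pi_d$ is real, so $\Pi_d=PP^*$ on the axis. The leading coefficient of $P$ is invertible.

Thus $P^{-1}$ is stable and has McMillan degree $md$. Take a minimal realization $L_c^T(sI-A_c)^{-1}B_c$ of it with observability Gramian $I/2$. This is a ladder of depth $d$. By (5), the Hermitian part of its transfer function $G_c$ is $\Pi_d^{-1}$. Hence
$$
\|G_c-G_0\|_2=\sqrt2\,\|\Pi_d^{-1}-\Phi\|_{L^2},
$$
and we make this at most $\frac\varepsilon4\|G_0\|_2$.

Use this ladder as the core in (6). Since $\|(i\omega I-A_c)^{-1}\|=O(1/(1+|\omega|))$, Lemma 2 and a Neumann series in (7) give
$$
\|G(i\omega)-G_c(i\omega)\|_F\le \frac{Kh}{1+|\omega|}
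$$
for all small $h$, with $K$ independent of $h$, $N$ and $\omega$. Fix $h$ so that $\|G-G_0\|_2\le\frac\varepsilon2\|G_0\|_2$ for every $N$. Then $\mu^2/\|G\|_2^2\le K'$, with $K'$ independent of $N$.

By Theorem 3 and Lemma 5, the relative error at order $r\le N/2$ is at least $1-K'm\delta$. By (10), this exceeds $1-\varepsilon$ when $r/N$ is below a positive constant. Finally, $n=m(N+d)\le2mN$ for $N\ge d$. $\square$

## 5 IRKA-PH and reduction of the spectral factor

We return to Example 1. By Lemma 1 the minimal KYP solution is $I$, and the associated spectral factor is $W$ up to scaling. The method of [3] replaces $W$ by a stable $W_r$ and returns the passive model with $\operatorname{Re}G_r=|W_r|^2$ on the axis. This model need not have the form (2), so a separate argument is required. It rests on the delay in the impulse response $w(t)=L^Te^{tA}B$.

**Lemma 10.** *Let $\tau=hN/8$ and $w_e=w\mathbf 1_{[0,\tau]}$. Then $\|w_e\|_{L^2}^2\le2^{-N}/16$.*

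**Proof:** The absolute row and column sums of $A$ are at most $2/h$, and $L^TA^kB=0$ for $k<N$. Hence
$$
|w(t)|\le h^{-1/2}\sum_{k\ge N}\frac{(2t/h)^k}{k!}\le h^{-1/2}4^{-N}e^{8t/h}.
$$
Square, integrate, and use $e^2/16<1/2$. $\square$

**Theorem 11.** *In Example 1, let $W_r$ be a real, scalar, stable, strictly proper function of order at most $r$ with $\|W-W_r\|_2\le\|W\|_2$. Let $G_r$ be stable and strictly proper with $\operatorname{Re}G_r=|W_r|^2$ on the imaginary axis. Then*
$$
\frac{\|G-G_r\|_2}{\|G\|_2}\ge1-\frac{200\,r}{hN}.
$$
*In particular, this holds for the method of [3] when $W_r$ is a stable stationary point of the $\mathcal H_2$ error, and for every fixed point of IRKA-PH with distinct interpolation points.*

**Proof:** Let $w_r$ be the impulse response of $W_r$. Its translates $w_r(\cdot+t)$, $t\ge0$, span a subspace of $L^2(0,\infty)$ of dimension at most $r$. Let $\mathcal P$ be the orthogonal projector onto it. Expanding in an orthonormal basis and using Plancherel's theorem gives
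$$
\int_0^\infty\|\mathcal Pw(\cdot+t)\|^2dt\le r\|W\|_\infty^2\le\tfrac{10}9r,
$$
where the last step uses (5) and (9). Choose $t\in[0,\tau]$ with $\|\mathcal Pw(\cdot+t)\|^2\le10r/(9\tau)$.

The hypothesis says $\|w_r\|^2\le2\langle w,w_r\rangle$. Splitting this inner product at time $t$ yields
$$
\|w_r\|\le2\big(\|w_e\|+\|\mathcal Pw(\cdot+t)\|\big).
$$
Since $r/\tau\ge80/N$, Lemma 10 gives $\|w_e\|\le0.02\sqrt{r/\tau}$. It follows that $\|W_r\|_2^2\le37r/(hN)$.

Because $\int GG_r=0$, the bounds (9) give
$$
\langle G,G_r\rangle=2\int\operatorname{Re}G\,\operatorname{Re}G_r\le2\|G\|_\infty\|W_r\|_2^2\le5.4\,\|G\|_2^2\|W_r\|_2^2 .
$$
The claimed bound follows from $\|G-G_r\|_2\|G\|_2\ge\|G\|_2^2-\langle G,G_r\rangle$.

At a stationary point, $W-W_r$ is orthogonal to $W_r$, so the hypothesis holds. A fixed point of IRKA-PH is stable [8]. For it, put $W_r=L^TV(sI-A_r)^{-1}B_r$, so that $\operatorname{Re}G_r=|W_r|^2$. Projection onto a rational Krylov space interpolates every output of the system. Hence $W_r$ interpolates $W$ at the mirror images of the eigenvalues of $A_r$, which again makes $W-W_r$ orthogonal to $W_r$. $\square$

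## 6 Interpolants of nearly minimal order

We now show that an order proportional to $hN$ is enough.

**Theorem 12.** *For each $0<\varepsilon<1$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. In Example 1, let $r_*$ be the least order of an interpolatory port-Hamiltonian model with relative $\mathcal H_2$ error at most $\varepsilon$. Then, for $N\ge N_0(h,\varepsilon)$,*
$$
c_\varepsilon\frac{hN}{\log(1/h)}\le r_*\le C_\varepsilon hN .
$$
*The upper bound is achieved with distinct finite interpolation points.*

**Proof:** By Theorem 6, $t=r_*/N$ satisfies either $t>1/2$ or $t\log(e/t)\ge(1-\varepsilon)h/24$. This gives the lower bound.

For the upper bound, fix $M\ge1$. Let $V$ be an orthonormal basis of the spectral subspace of $A$ for the eigenvalues with $|\lambda|\le M$. The eigenvalues of $A$ are the zeros of $p$. We have $p(0)=1$ and $|p(s)|\le(1+|s|)e^{hN|s|}$, so Jensen's formula on $|s|=eM$ gives
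$$
r\le eMhN+\log(1+eM).
$$

Let $\beta_1$ and $\beta_2$ be the Blaschke products of the retained and the discarded eigenvalues, and put $W_r=L^TV(sI-A_r)^{-1}B_r$. By (4), the map $x\mapsto\sqrt2L^T(sI-A)^{-1}x$ is an isometry into $\mathcal H_2$. It sends the range of $V$ onto $\mathcal H_2\ominus\beta_1\mathcal H_2$, and it sends $VV^TB$ to $\sqrt2W_r$. Thus $W_r$ is the orthogonal projection of $W$ onto that space. Since $\beta_1\beta_2=\pm p(-s)/p(s)$,
$$
W-W_r=\beta_1P_+(\bar\beta_1W)=\pm\beta_1P_+(\beta_2\overline W),
$$
where $P_+$ is the orthogonal projector from $L^2$ onto $\mathcal H_2$.

Let $g$ be the convolution of $\beta_2(i\omega)$ with the Fejér kernel of unit mass whose inverse Fourier transform is supported in $[-\tau,\tau]$. Then $|g|\le1$. Let $W_e$ be the transform of $w_e$. The inverse transform of $g\,\overline{(W-W_e)}$ is supported in $t\le0$, so $P_+$ annihilates this function. By the theorem of M. Riesz, $P_+$ is bounded on $L^4$. Hence
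$$
\|W-W_r\|_{L^4}\le K\big(\|(\beta_2-g)W\|_{L^4}+\|W_e\|_{L^4}\big),
$$
where $K$ denotes an absolute constant that may change from line to line.

Let $N\to\infty$ with $h$ and $M$ fixed. The Hausdorff–Young inequality and Lemma 10 give $\|W_e\|_{L^4}\le\tau^{1/4}\|w_e\|_{L^2}\to0$. For $|\omega|\le M/2$,
$$
\Big|\frac d{d\omega}\beta_2(i\omega)\Big|=\sum_{|\lambda|>M}\frac{2|\operatorname{Re}\lambda|}{|i\omega-\lambda|^2}\le\frac8{hM^2}.
$$
This bound does not depend on $N$, so $\beta_2-g\to0$ uniformly on $|\omega|\le M/4$. Outside that interval we use $|\beta_2-g|\le2$, $|W|^2\le|G|$ and (9). We obtain
$$
\limsup_{N\to\infty}\|W-W_r\|_{L^4}\le KM^{-1/4}.
$$
Now $\|G-G_r\|_2=\sqrt2\,\big\||W|^2-|W_r|^2\big\|_{L^2}$ and $\|W\|_{L^4}\le1$. By Hölder's inequality and (9), the relative error is at most $KM^{-1/4}$ for large $N$. Choose $M$, depending only on $\varepsilon$, to make this less than $\varepsilon$.

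It remains to pass to distinct points. The entries of $v(s)=p(s)(sI-A)^{-1}B$ are nonzero multiples of $\varphi_N(hs),\dots,\varphi_0(hs)$. They form a basis of the polynomials of degree at most $N$. The successive divided differences of $v$ at any $r\le N+1$ nodes are therefore independent, and they depend continuously on the nodes. Since $(sI-A)v=pB$, they span the range of $V$ when the nodes are the retained eigenvalues. Move these nodes slightly to distinct points outside the spectrum, closed under conjugation. As $A_r$ is stable, the error changes continuously and stays below $\varepsilon$. $\square$

## 7 Conclusions

No rule for choosing interpolation points, tangent directions and the Hamiltonian can make the projection of [8] near-optimal on all stable port-Hamiltonian systems. Near every such system there are others that have an accurate passive model of fixed order, but on which this projection has relative $\mathcal H_2$ error close to one until its order is proportional to the full dimension. For a capacitor with a long matched line, we determined the required order up to a factor $\log(1/h)$ and showed that $\mathcal H_2$-optimal reduction of the spectral factor does not avoid the difficulty. A general near-optimality guarantee must therefore use other subspaces, or other ways of forming the reduced dissipation.

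## References

[1] P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.*, 316:39–60, 2000.

[2] T. Breiten, R. Morandin, and P. Schulze. Error bounds for port-Hamiltonian model and controller reduction based on system balancing. arXiv:2012.15266.

[3] T. Breiten and B. Unger. Passivity preserving model reduction via spectral factorization. *Automatica*, 142:110368, 2022. arXiv:2103.13194.

[4] V. Druskin and J. Zimmerling. A Krylov projection algorithm for large symmetric matrices with dense spectra. arXiv:2504.06998.

[5] H. Egger, T. Kugler, B. Liljegren-Sailer, N. Marheineke, and V. Mehrmann. On structure-preserving model reduction for damped wave propagation in transport networks. arXiv:1704.03206.

[6] T. Erdélyi. Inequalities for exponential sums. arXiv:1602.02315.

[7] K. Gallivan, A. Vandendorpe, and P. Van Dooren. Sylvester equations and projection-based model reduction. *J. Comput. Appl. Math.*, 162:213–229, 2004.

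[8] S. Gugercin, R. V. Polyuga, C. Beattie, and A. van der Schaft. Structure-preserving tangential interpolation for model reduction of port-Hamiltonian systems. *Automatica*, 48:1963–1974, 2012. arXiv:1101.3485.

[9] P. Mlinarić, P. Benner, and S. Gugercin. Interpolatory $\mathcal H_2$-optimality conditions for structured linear time-invariant systems. arXiv:2310.10618.

[10] H. Sandberg, J.-C. Delvenne, and J. C. Doyle. On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements. *IEEE Trans. Automat. Control*, 56:293–308, 2011.

[11] J. C. Willems. Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. *Arch. Rational Mech. Anal.*, 45:352–393, 1972.

[12] D. C. Youla. On the factorization of rational matrices. *IRE Trans. Inform. Theory*, 7:172–189, 1961.
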